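# The Round–Signal Trade-off of Aggregation Algorithms for the Dense Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the stochastic block model with $k$ clusters of size $n$ and edge probabilities $p>q$. Li, Peng and Zhu [ESA'23] gave a massively parallel algorithm that recovers the clusters by $O(r)$ power iterations when $\frac{p-q}{\sqrt p}\ge\tilde\Omega(k^{\frac12}n^{-\frac12+\frac1{2(r-1)}})$. We ask how far this trade-off between rounds and signal can be improved. Our lower bounds are unconditional. They concern weak signals, $p-q\le p/\log^3(kn)$, with $p\le 3/4$ and $\Lambda:=n(p-q)^2/p\ge1$.

We first consider algorithms that in each step learn an adaptively chosen *separable* function of the edges, that is, a sum in an arbitrary commutative monoid. Suppose that $k$ and $1/p$ are at most polylogarithmic and $\Lambda\ge k\log^9(kn)$. For every fixed $t$, we show that $\tilde\Theta(n+n^2/\Lambda^t)$ bits per step are necessary and sufficient for exact recovery in $t$ steps. So with $\tilde O(n)$ bits per step and fixed $r$, the exponent of Li, Peng and Zhu is exactly the threshold for $r-1$ steps.

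We then allow arbitrary protocols, provided that the vertex pairs are partitioned among machines so that none holds more than a $1/(\Lambda\log^4(kn))$ fraction of the pairs at any vertex. Here $t$ rounds require $kn^2p/O(\Lambda)^t$ bits of communication.

## 1 Introduction

The *stochastic block model (SBM)* is the standard random model of a graph with communities. A set $V$ of $N=kn$ vertices is split uniformly at random into hidden clusters $V_1,\dots,V_k$ of size $n$. In a graph $G=(V,E)$ from SBM$(n,p,q,k)$, each pair of vertices is independently an edge, with probability $p$ inside a cluster and $q<p$ across clusters. *Exact recovery* is the task of finding the partition from $G$. We measure the signal by
$$\Lambda=\frac{n(p-q)^2}{p}.$$
For two clusters, the statistical threshold lies at $\Lambda=\Theta(\log n)$ [1].

In the *massively parallel computation (MPC)* model, the edges are divided among machines of memory $s$, which communicate in synchronous rounds. Cohen-Addad, Mallmann-Trenn and Saulpic [9] gave MPC algorithms for constant $k$ and $\frac{p-q}{\sqrt p}\ge n^{-1/4+\varepsilon}$. Li, Peng and Zhu [16] reached much weaker signals by spending more rounds. For $3\le r\le O(\log n)$, their algorithm takes $O(r\log_s n)$ rounds when
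$$\frac{p-q}{\sqrt p}\ \ge\ \Omega\big(k^{\frac12}\,n^{-\frac12+\frac1{2(r-1)}}\log^7N\big).\tag{1}$$
This leaves open *whether a weak signal really forces many rounds, and whether the exponent in (1) is the right one*.

For unrestricted MPC algorithms, an $\omega(\log_s n)$ lower bound for a polynomial-time problem would separate $\mathsf{NC}^1$ from $\mathsf P$ [19]. However, the power iterations in [16] keep a small state. Each adds up contributions of single edges, and the result is far shorter than the graph. We prove lower bounds in two models that retain this feature.

**Separable algorithms.** In one *step* of *size* $B$, the algorithm chooses a commutative monoid $(\mathcal M,\oplus)$ with at most $2^B$ elements and a map $\phi:\binom V2\to\mathcal M$. It then learns $\bigoplus_{e\in E}\phi(e)$. The choices may depend on random coins and earlier answers, and all other computation is free.

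A step can compute a sum, minimum or parity over every neighborhood, a sample of edges, or any linear sketch of bounded precision. The subroutines AixSum and ComputeArx of [16], run from $\tilde O(k)$ sources, amount to $2r$ steps of size $\tilde O(kN)$. (The distance test in [16] also involves all diagonal entries of the $2r$-th power of the adjacency matrix, which these calls do not supply. Our algorithm does not need them.)

**Protocols.** A *layout* assigns each vertex pair to one machine, independently of the clusters and the graph. Each machine is given the edges among its pairs. In every round, all machines simultaneously write arbitrary messages on a public board, and the final board determines the output. A layout is *spread* if every vertex lies in at most $N/(\Lambda\log^4N)$ pairs of each machine.

### 1.1 Our Results

Throughout, $2\le k\le n$, $n$ is sufficiently large, and algorithms know the parameters. Our lower bounds assume a weak signal:
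$$p\le 3/4,\qquad \Lambda\ge1,\qquad p-q\le p/\log^3N.\tag{2}$$

**Theorem 1.1.** *There is an absolute constant $C$ such that, under (2), every $t$-step separable algorithm that achieves exact recovery with probability at least $1/2$ has size*
$$B\ \ge\ \frac{kn^2p}{(C\Lambda)^t\log^2N}.$$

The power of $\Lambda$ is correct for every $t$.

**Theorem 1.2.** *Let $\Lambda\ge k\log^9N$ and $1\le t\le\log N$. There is a $t$-step separable algorithm that achieves exact recovery with probability $1-O(1/N)$ and has size*
$$\tilde O\big(kN+N^2(k\log^4N/\Lambda)^t\big).$$

For dense graphs with few clusters, the two theorems determine the whole trade-off.

**Corollary 1.3.** *Let $p\le3/4$, and let $k$ and $1/p$ be at most $\mathrm{poly}(\log n)$.*

1. *Assume (2) and $\Lambda\ge k\log^9N$. For every fixed $t$, the optimal size of a $t$-step separable algorithm for exact recovery is $\tilde\Theta(n+n^2/\Lambda^t)$.*
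2. *Suppose that $\frac{p-q}{\sqrt p}$ has the order of the right side of (1), for a fixed $r\ge3$. Then $r-1$ steps of size $\tilde O(n)$ suffice, whereas $r-2$ steps require size $\tilde\Omega(n^{1+1/(r-1)})$.*
3. *In the same situation with $r$ allowed to grow, $O(\min\{r,\log n/\log\log n\})$ steps of size $\tilde O(n)$ suffice. This order of steps is necessary even with size $n^{2-\varepsilon}$, for any fixed $\varepsilon>0$.*

For example, the exponent $-1/4$ that appears in [9, 16] is the threshold for two steps, and one step cannot reach it. For constant $p$ and $k$, the procedure CommNBR of [16] reads only the neighborhoods of $O(\log n)$ sampled vertices, which is one step. It therefore needs a second step or a polynomially larger sample to work at that exponent.

Our second lower bound puts no restriction on what the machines compute.

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Assume (2), and consider a $t$-round protocol with $T$ bits of total communication whose layout is spread with probability $1-o(1)$.*

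1. *If it achieves exact recovery with probability at least $1/2$, then $T\ge kn^2p/(C\Lambda)^t$.*
2. *If $k=2$, $x\in\{\pm1\}^V$ encodes the clusters, and $\hat x\in\{\pm1\}^V$ is the output, then*
$$\mathbb E\,\langle\hat x,x\rangle^2/N^2\le o(1)+(C\Lambda)^tT/(n^2p).$$

Under (2), a uniformly random assignment of the pairs to at least $2\Lambda\log^4N$ machines is spread with high probability. Some such hypothesis is needed. By Theorem 1.2, a machine holding a random $k\log^9N/\Lambda$ fraction of the pairs can cluster the graph alone.

For instance, let $p$ and $k$ be constant, and let $\Lambda$ be polylogarithmic. Each of polylogarithmically many machines may then hold $n^2/\mathrm{poly}(\log n)$ edges. Still, $\Omega(\log n/\log\log n)$ rounds are needed if $T\le n^{2-\varepsilon}$. For $k=2$ and constant $\Lambda$, even constant correlation with the clusters takes $\Omega(\log n)$ rounds.

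In the setting of Corollary 1.3(1), $\tilde\Theta(\Lambda)$ machines can run Theorem 1.2 with $\tilde O(\Lambda n+n^2/\Lambda^{t-1})$ bits by writing their partial sums. Apart from the term $\Lambda n$ and logarithmic factors, Theorem 1.4 is thus within one round of optimal.

Neither lower bound covers general MPC algorithms that reshuffle all the edges. Our upper and lower bounds also do not match when $k$ or $1/p$ is polynomial in $n$.

### 1.2 Our Techniques

We show that one round multiplies the mutual information between the board and the hidden signs $z$ by at most $O(\Lambda)$. The difficulty is that messages are nonlinear and reuse the same edges in every round.

We generate the graph so that a random half of the pairs are *blank*, meaning independent of $z$, while the others carry twice the signal. The derivative of any probability with respect to a sign $z_i$ can then be written using the blank pairs alone. Hence the messages of a machine $a$ act like multiplication by a matrix $M_a$, the conditional mean of its blank noise. The log-Sobolev inequality bounds the information on the board in terms of $\sum_a\mathbb E\|M_az\|^2$.

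The Frobenius norms of these matrices are controlled by the communication, and their operator norms by that of a random matrix. A machine could still try to align $M_a$ with $z$. Its own edges do not help much, because its posterior on $z$ is a high-temperature Ising model. Any further alignment is paid for by information from earlier rounds, which gives the recursion.

Simulating a separable algorithm by a protocol costs a factor of about $\Lambda$, or one round. We win this round back by a direct bound on the first step.

The algorithm sums weights of long paths through random layers, in which every $2t$-th layer is thin. Each edge of such a path is within $t$ layers of a thin one, so $t$ steps suffice to evaluate the sum.

### 1.3 Related Work

The closest lower bounds concern Gaussian matrices with a planted low-rank spike. Simchowitz, El Alaoui and Recht [20] proved bounds, tight up to constant factors, on the number of adaptive matrix–vector products. Kacham and Woodruff [15] proved that $B$ general linear measurements per round require $\Omega(\log(n^2/B)/\log\log n)$ rounds. We take the plan of bounding the geometric growth of information from these papers and from Price and Woodruff [17].

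Those results allow real-valued answers, but rely on linear queries and the rotational invariance of Gaussian noise. We count bits, allow nonlinear messages about Bernoulli edges, and determine the growth per round up to a constant factor.

Rashtchian, Woodruff, Ye and Zhu [18] proved average-case communication lower bounds for planted cliques, and asked about extensions to the SBM. Chen, Sun, Woodruff and Zhang [8] studied the communication cost of clustering through spectral sparsifiers. Separable algorithms are close to the MUD model [10], and include the adaptive graph sketches of Ahn, Guha and McGregor [2].

We use a Hellinger inequality of Jayram [14], which Braverman et al. [7] applied to distributed estimation. Barnes, Han and Özgür [5] bounded the Fisher information of short messages through conditional means of the score. Our Ising estimate follows Bauerschmidt and Bodineau [6]. Weighted path sums are a standard tool for the SBM [13], and trading block size for iterations is familiar from subspace iteration [12].

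## 2 Preliminaries

Logarithms are natural. A quantity is *negligible* if it is $N^{-\omega(1)}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $h^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$, which is jointly convex. The vector $z^{\oplus i}$ is $z$ with its $i$-th sign flipped.

**Protocols.** A protocol *uses $T\ge1$ bits* if, for every fixing of its coins and layout, the final board $\Pi$ takes at most $2^T$ values. A $t$-round MPC algorithm on polynomially many machines that sends $w$ words in total, including its output, has $T=O((w+t)\log N)$.

For a deterministic protocol, let $S_a(\pi)$ be the set of inputs on which player $a$, shown the successive boards of $\pi$, writes its messages in $\pi$. The inputs that produce $\pi$ form the *rectangle* $\prod_aS_a(\pi)$.

**The log-Sobolev inequality.** For uniform $z\in\{\pm1\}^D$, Gross [11] proved that
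$$\mathrm{Ent}(f^2)\le\tfrac12\sum_i\mathbb E\big(f(z)-f(z^{\oplus i})\big)^2,$$
where $\mathrm{Ent}(g)=\mathbb E g\log g-\mathbb Eg\log\mathbb Eg$. Let an observation $O$ have law $P_z$ given $z$. Taking $f(z)=\sqrt{P_z(o)}$ and summing over $o$ gives
$$I(z;O)\le\frac12\sum_i\mathbb E_z\,h^2(P_z,P_{z^{\oplus i}}).\tag{3}$$

**Theorem 2.1** ([3, Corollary 3.12 and Remark 3.13]). *Let $X$ be a symmetric $D\times D$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\sigma_*$ in absolute value. Suppose that $\sum_j\mathbb EX_{ij}^2\le\sigma^2$ for all $i$. Then $\Pr[\|X\|\ge5\sigma+u]\le D\exp(-cu^2/\sigma_*^2)$ for all $u\ge0$, where $c>0$ is absolute.*

Call a law $\mu$ on $\{\pm1\}^D$ *subgaussian* if $\mathbb E_\mu\exp\langle v,z\rangle\le\exp\|v\|^2$ for all $v\in\mathbb R^D$. The uniform law is subgaussian. The next four lemmas are known, and Appendix A proves the forms that we need.

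**Lemma 2.2.** *If $\mu$ is subgaussian, then for every law $\nu$ and every matrix $M$,*
$$\mathbb E_\nu\|Mz\|^2\le4\|M\|_F^2+8\|M\|^2\,\mathrm{KL}(\nu\|\mu).$$

**Lemma 2.3** (cf. [6]). *If $J$ is symmetric and $\|J\|\le1/8$, then the law $\mu(z)\propto\exp(\frac12z^\top Jz)$ is subgaussian.*

**Lemma 2.4** ([14]). *Consider a deterministic protocol for $K$ players with independent inputs, where $K$ is a power of two. Each player has a default and an alternative input law. Let $P_U$ be the law of $\Pi$ when exactly the players in $U$ use the alternative. Then $h^2(P_\emptyset,P_{[K]})\le4\sum_ah^2(P_\emptyset,P_{\{a\}})$.*

**Lemma 2.5** (cf. [4]). *If the inputs $X_1,\dots,X_K$ of a deterministic protocol are independent given $z$, then $I(z;\Pi\mid X_a)\le I(z;\Pi)$ for every $a$.*

## 3 Basic Estimates for the Hidden Labels

In this section we pass to a problem with independent labels and prove the estimates shared by both lower bounds. We assume (2) in Sections 3–5.

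Let $K$ be the power of two in $[\Lambda\log^2N,\,2\Lambda\log^2N)$, and put
$$\theta=\frac{p-q}p,\quad \bar p=\frac{p+q}2,\quad\eta=\frac{p-q}2,\quad\Delta=\frac{16n}K,\quad\kappa=\theta^2p\Delta.$$
Since $\Lambda=np\theta^2$, assumption (2) gives
$$K\kappa=16\Lambda,\quad\kappa\le\frac{16}{\log^2N},\quad p\Delta\ge8\log^4N,\quad\theta^2\ge\frac1N,\quad K,\Delta\le N.\tag{4}$$

**The sign problem.** An instance is a loopless multigraph on $[D]$, where $D\le N$, with at most four parallel edges between any two vertices. We call its edges *slots*. Every slot $e$ has a known sign $\chi_e$. The slots are partitioned into sets $E_1,\dots,E_K$, each of maximum degree at most $\Delta$.

A uniform vector $z\in\{\pm1\}^D$ is hidden. Each slot $e=ij$ independently receives a bit
$$Y_e\sim\mathrm{Ber}(\bar p+\eta\chi_ez_iz_j),$$
and player $a$ sees $Y_a=(Y_e)_{e\in E_a}$. This formula also defines a law for any $z\in[-1,1]^D$.

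**Lemma 3.1.** *Let the layout be spread with probability $1-o(1)$. One can merge the machines into $K$ players and define a random variable, the* frame, *with the following properties. The frame includes the algorithm's coins. With probability $1-o(1)$ it is* good, *meaning that conditionally on it the players' inputs consist of constants and an instance of the sign problem.*

*Suppose moreover that, conditionally on each good frame, the output is a function of an observation $O$ with $I(z;O)\le I^*$. Then:*

1. *exact recovery with probability at least $1/2$ implies $I^*=\Omega(N)$;*
2. *if $k=2$, then $\mathbb E\langle\hat x,x\rangle^2/N^2\le o(1)+8I^*/n$.*

*Proof.* Fix a spread layout and assign each machine to a uniformly random player. The number of pairs that a given player holds at a given vertex is a sum of independent terms, each at most $2N/(K\log^2N)$. Its mean is at most $N/K$. By Chernoff and union bounds, some assignment makes all these numbers at most $2N/K$. Fix this assignment.

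For $c\le\lfloor k/2\rfloor$, let $U_c=V_{2c-1}\cup V_{2c}$, and choose a uniform perfect matching between $V_{2c-1}$ and $V_{2c}$. There are $D=\lfloor k/2\rfloor n$ matched couples. Write couple $i$ as $\{i^+,i^-\}$, where $i^+$ has the smaller identifier. Set $z_i=1$ if $i^+$ lies in the odd-numbered cluster, and $z_i=-1$ otherwise.

The slots are the pairs $\{i^\alpha,j^\beta\}$ with $i\ne j$ that lie inside one set $U_c$. Such a slot has sign $\alpha\beta$, and its endpoints share a cluster exactly when $\alpha\beta z_iz_j=1$.

The frame consists of the coins, the layout, the sets $U_c$, the couples, and the status of every pair that is not a slot. The edge probabilities of those pairs do not depend on $z$. Hence, given the frame, $z$ is uniform and the slots have the required law.

It remains to check the degrees. Given that $v\in U_c$, the rest of $U_c$ is a uniform set of $2n-1$ other vertices. So the number of slots that one player holds at $v$ is hypergeometric, with mean at most $4n/K$. By (4) and the Chernoff bound, it exceeds $8n/K$ with negligible probability. A couple has two vertices, which gives the degree bound $\Delta$.

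For the first claim, the correct partition determines $z$ up to one sign for each $U_c$. On a good frame, Fano's inequality therefore bounds the success probability by
$$\frac{I^*+\log2}{\lfloor k/2\rfloor(n-1)\log2}=O\Big(\frac{I^*+1}N\Big).$$

For the second claim, $\langle\hat x,x\rangle=\pm\langle v,z\rangle$, where $v_i=\hat x_{i^+}-\hat x_{i^-}$ and $\|v\|^2\le4n$. Apply Lemma 2.2 with $\mu$ uniform, $\nu$ the law of $z$ given $O$, and $M=v^\top$. Averaging over $O$ gives $\mathbb E\langle v,z\rangle^2\le16n+32nI^*$. Divide by $N^2=4n^2$. ∎

From now on we fix an instance of the sign problem.

**Blank slots.** Give each slot an independent fair bit $R_e$. If $R_e=1$, the slot is *blank* and $Y_e\sim\mathrm{Ber}(\bar p)$. Otherwise $Y_e\sim\mathrm{Ber}(\bar p+2\eta\chi_ez_iz_j)$. This does not change the law of $Y$. Define
$$X=(R,Y),\qquad Z=\big(R,(Y_e)_{e:R_e=0}\big),\qquad W_e=R_e(Y_e-\bar p).$$
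A subscript $a$ restricts these to $E_a$, and a subscript $F$ restricts them to a set $F$ of slots. Given $Z$, the blank bits are independent $\mathrm{Ber}(\bar p)$ variables, whatever $z$ is.

For a vector $w$ indexed by slots, let $\mathrm{mat}(w)$ be the symmetric $D\times D$ matrix whose $(i,j)$ entry is $\sum_{e=ij}\chi_ew_e$. Its diagonal is zero, and $\|\mathrm{mat}(w)\|_F^2\le8\|w\|^2$.

The next lemma expresses the effect of one sign through the blank slots.

**Lemma 3.2.** *Fix $z\in\{\pm1\}^D$, $i\in[D]$ and a set $F$ of slots. Let $O$ be a function of $Y_F$, and let $\mathcal G$ be a function of $X_F$ that determines $O$. When $z_i$ is replaced by $u\in[-1,1]$, write $P_u$ for the law of $O$ and $\mathbb E_u$ for expectation. With $M=\mathrm{mat}(\mathbb E_u[W_F\mid\mathcal G])$, we have*
$$h^2(P_1,P_{-1})\le32\theta^2\int_{-1}^1\mathbb E_u(Mz)_i^2\,du.$$

*Proof.* For a function $f$ of $Y_F$, let $\partial_ef$ be its value with $Y_e=1$ minus its value with $Y_e=0$. The slots are independent, so
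$$\frac d{du}\mathbb E_uf=\eta\sum_{e=ij\in F}\chi_ez_j\,\mathbb E_u\partial_ef,\qquad\mathbb E_u[fW_e]=\tfrac12\bar p(1-\bar p)\,\mathbb E_u\partial_ef.$$
Thus $\frac d{du}\mathbb E_uf=\beta\,\mathbb E_u[f\cdot(\mathrm{mat}(W_F)z)_i]$, where $\beta=\frac{2\eta}{\bar p(1-\bar p)}\le8\theta$.

Take $f=\mathbf 1_{O=o}$ and condition on $\mathcal G$. This gives $P_u'(o)=\beta\,\mathbb E_u[\mathbf 1_{O=o}(Mz)_i]$. Every attainable $o$ has $P_u(o)>0$, so Cauchy–Schwarz yields
$$\sum_o\frac{P_u'(o)^2}{P_u(o)}\le64\theta^2\,\mathbb E_u(Mz)_i^2.$$
A second application of Cauchy–Schwarz finishes the proof:
$$h^2(P_1,P_{-1})=\sum_o\Big(\int_{-1}^1\frac{P_u'(o)}{2\sqrt{P_u(o)}}\,du\Big)^2\le\frac12\int_{-1}^1\sum_o\frac{P_u'(o)^2}{P_u(o)}\,du.\qquad∎$$

**Lemma 3.3.** *Let $H$ be a random variable that determines $R_F$, and given which the blank bits in $F$ are independent $\mathrm{Ber}(\bar p)$ variables. If $O$ takes at most $2^T$ values, then $\mathbb E\|\mathbb E[W_F\mid H,O]\|^2\le T$.*

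*Proof.* Condition on $H$. For a blank slot, Pinsker's inequality gives $2\,\mathbb E(\mathbb E[W_e\mid O])^2\le I(Y_e;O)$. By independence, these mutual informations sum to at most the entropy of $O$, which is at most $T\log2$. For all other slots, $W_e=0$. ∎

**The view of one player.** Let $(w_e)_{e\in E_a}$ be independent and centered, with $|w_e|=O(1)$ and variance $O(p)$. Theorem 2.1 with $u=\sqrt{p\Delta}$, together with (4), shows that
$$\|\mathrm{mat}(w)\|=O(\sqrt{p\Delta})\quad\text{except with negligible probability.}\tag{5}$$

Next, let $\psi$ be the log-likelihood ratio of two Bernoulli laws whose parameters are within $2\eta$ of $\bar p$. Under either law,
$$|\psi|=O(\theta),\qquad\mathbb E\psi^2=O(\theta^2p),\qquad|\mathbb E\psi|=O(\theta^2p).\tag{6}$$
Indeed, $\psi(1)=O(\theta)$ and $\psi(0)=O(\theta p)$. Also $|\mathbb E\psi|$ is a KL divergence, so it is at most the corresponding $\chi^2$ divergence, which is $O(\eta^2/p)$.

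**Lemma 3.4.** *Except with negligible probability, the law of $z$ given $X_a$ is subgaussian.*

*Proof.* Let $\psi$ be the log-likelihood ratio of $\mathrm{Ber}(\bar p+2\eta)$ to $\mathrm{Ber}(\bar p-2\eta)$. For $e\in E_a$, put $w_e=\frac12(1-R_e)\psi(Y_e)$. By Bayes' rule, the posterior is proportional to $\exp(\frac12z^\top Jz)$ with $J=\mathrm{mat}(w)$.

Condition on the true sign vector, which makes the $w_e$ independent. By (6), every absolute row sum of $\mathbb EJ$ is $O(\kappa)$, so $\|\mathbb EJ\|=O(\kappa)$. Apply (5) to $(w-\mathbb Ew)/\theta$. It gives $\|J-\mathbb EJ\|=O(\sqrt\kappa)$ except with negligible probability. Since $\kappa=o(1)$, Lemma 2.3 applies. ∎

## 4 The Lower Bound for Arbitrary Protocols

In this section we prove Theorem 1.4. The main step is an inequality that does not mention rounds. It bounds the information on the board by the communication and by what each side of the rectangle reveals beyond its owner's input.

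**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ such that every deterministic $T$-bit protocol for the sign problem satisfies*
$$I(z;\Pi)\le C_0\Big(\theta^2T+\kappa\sum_{a=1}^KI(z;S_a\mid X_a)\Big),\qquad\text{where }S_a=S_a(\Pi).$$

### 4.1 Replacing Messages by Matrices

For given values of $S_a$ and $Z_a$, draw the blank bits of player $a$ independently from $\mathrm{Ber}(\bar p)$, and condition on $Y_a\in S_a$. Let $\bar w_a$ be the resulting mean of $W_a$, and put $M_a=\mathrm{mat}(\bar w_a)$. The matrix $M_a$ is a function of $(S_a,Z_a)$ alone. Its absolute row sums are at most $\Delta\le N$.

**Lemma 4.2.** *Up to a negligible additive term, $I(z;\Pi)\le O(\theta^2)\sum_a\mathbb E\|M_az\|^2$.*

*Proof.* Fix $z,i,a$. Let $\mathbb E_{a,u}$ denote expectation when player $a$'s input is generated with $z_i$ replaced by $u$, while all other inputs are generated with $z$. Let $P_{z,a,i}$ be the law of $\Pi$ in the case $u=-z_i$. By (3) and Lemma 2.4,
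$$I(z;\Pi)\le2\sum_{i,a}\mathbb E_z\,h^2(P_z,P_{z,a,i}).\tag{7}$$

Fix the inputs of the other players. Then $\Pi$ is a function of $Y_a$, and for every attainable $\pi$ the event $\Pi=\pi$ is the event $Y_a\in S_a(\pi)$. So Lemma 3.2 applies with $F=E_a$ and $\mathcal G=(\Pi,Z_a)$, and its matrix is $M_a$ for every $u$. Averaging over the other inputs and using convexity, we get
$$h^2(P_z,P_{z,a,i})\le32\theta^2\int_{-1}^1\mathbb E_{a,u}(M_az)_i^2\,du.\tag{8}$$

We now return from $u$ to $z_i$. The log-likelihood ratio of $X_a$ under $u$ against $z_i$ is a sum of at most $\Delta$ independent terms. By (6), each term is $O(\theta)$, and under $u$ the sum has mean and variance $O(\kappa)$. By Bernstein's inequality, it exceeds $1$ with probability $\exp(-\Omega(1/(\kappa+\theta)))$, which is negligible.

Outside this event the likelihood ratio is at most $3$. Since $(M_az)_i^2\le N^2$, it follows that
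$$\mathbb E_{a,u}(M_az)_i^2\le3\,\mathbb E[(M_az)_i^2\mid z]+N^{-\omega(1)},$$
uniformly in $z,i,a,u$. Substitute this into (8) and then into (7), which has at most $N^2$ terms. ∎

**Lemma 4.3.** *We have $\sum_a\mathbb E\|M_a\|_F^2\le8T$. Moreover, $\|M_a\|=O(\sqrt{p\Delta})$ except with negligible probability.*

*Proof.* Given $Z$, the blank bits of different players are independent. They remain so after conditioning on a rectangle. Hence $\bar w_a=\mathbb E[W_a\mid Z,\Pi]$, and Lemma 3.3 with $H=Z$ gives the first claim.

By (5), there is a number $1\le\gamma=O(\sqrt{p\Delta})$ such that the event $\mathcal E=\{\|\mathrm{mat}(W_a)\|>\gamma\}$ has negligible probability. Jensen's inequality gives
$$\|M_a\|\le\gamma+N\Pr[\mathcal E\mid Z,\Pi].$$
By Markov's inequality, the last term exceeds $1$ with negligible probability. ∎

**Proof of Theorem 4.1.** Condition on $(X_a,S_a)$, which fixes $M_a$. Let $\mu$ be the law of $z$ given $X_a$, and let $\nu$ be its law given $(X_a,S_a)$. The expectation of $\mathrm{KL}(\nu\|\mu)$ is $I(z;S_a\mid X_a)$.

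By Lemmas 3.4 and 4.3, except with negligible probability, $\mu$ is subgaussian and $\|M_a\|^2=O(p\Delta)$. In that case we apply Lemma 2.2. Otherwise we use $\|M_az\|^2\le N^3$. Thus
$$\mathbb E\|M_az\|^2\le4\,\mathbb E\|M_a\|_F^2+O(p\Delta)\,I(z;S_a\mid X_a)+N^{-\omega(1)}.$$
Sum over $a$ and apply Lemmas 4.2 and 4.3. The negligible terms are absorbed because $\theta^2T\ge1/N$. ∎

### 4.2 The Growth of Information in One Round

Let $\Pi_\tau$ be the board after $\tau$ rounds. Put $I_\tau=I(z;\Pi_\tau)$ and $\Gamma=16C_0\Lambda$.

**Lemma 4.4.** *For every $\tau\ge1$, $I_\tau\le C_0\theta^2T+\Gamma I_{\tau-1}$.*

*Proof.* The set $S_a(\Pi_\tau)$ depends only on $\Pi_{\tau-1}$ and on the message of player $a$ in round $\tau$. It is therefore a function of $(\Pi_{\tau-1},X_a)$. Regard $X_a$ as the input of player $a$, who ignores $R_a$. Lemma 2.5 gives
$$I(z;S_a(\Pi_\tau)\mid X_a)\le I(z;\Pi_{\tau-1}\mid X_a)\le I_{\tau-1}.$$
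Now apply Theorem 4.1 to the first $\tau$ rounds, and use $K\kappa=16\Lambda$. ∎

**Proof of Theorem 1.4.** Merging machines changes neither the number of rounds nor the board. Given a good frame, we therefore have a deterministic protocol for the sign problem. Since $I_0=0$, $\Gamma\ge2$ and $\theta^2=\Lambda/(np)$, Lemma 4.4 gives
$$I_t\le2C_0\theta^2T\,\Gamma^{t-1}\le\frac{\Gamma^tT}{np}.$$
Both claims follow from Lemma 3.1. ∎

## 5 The Lower Bound for Separable Algorithms

The $K$ players can simulate a separable step by writing their partial sums. This multiplies the size by $K\approx\Lambda\log^2N$. To avoid losing a power of $\Lambda$, we use the fact that the second query depends only on the *total* of the first partial sums.

**Lemma 5.1.** *Fix a set $F$ of slots and a map $\phi$ from $F$ to a commutative monoid with at most $2^B$ elements. Then $\Sigma=\bigoplus_{e\in F:\,Y_e=1}\phi(e)$ satisfies $I(z;\Sigma)\le256\,\theta^2B$.*

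*Proof.* Let $\Sigma'$ be the same sum restricted to blank slots. By commutativity, $\mathcal G=(Z_F,\Sigma')$ determines $\Sigma$.

Given $R_F$, the blank bits are independent of the other bits. So the matrix in Lemma 3.2 is $M=\mathrm{mat}(\mathbb E[W_F\mid R_F,\Sigma'])$, and its law depends on neither $z$ nor $u$. By (3), Lemma 3.2, and Lemma 3.3 with $H=R_F$,
$$I(z;\Sigma)\le32\theta^2\sum_i\mathbb E_M\mathbb E_z(Mz)_i^2=32\theta^2\,\mathbb E\|M\|_F^2\le256\,\theta^2B.\qquad∎$$

**Proof of Theorem 1.1.** Take any spread layout, for example one pair per machine, and fix a good frame from Lemma 3.1. Edges that are not slots add a fixed element to each sum.

If $t=1$, Lemma 5.1 bounds the information in the answer by $O(\Lambda B/(np))$. Lemma 3.1 then gives the claim.

Let $t\ge2$, and simulate the algorithm by a $t$-round protocol with $T=tKB$. Let $\Sigma_{-a}$ be the total of the first-round messages of all players other than $a$. The pair $(X_a,\Sigma_{-a})$ determines the first answer. Hence it determines the second query and the set $S_a(\Pi_2)$. Given $z$, the variables $\Sigma_{-a}$ and $X_a$ are independent. Therefore Lemma 5.1 gives
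$$I(z;S_a(\Pi_2)\mid X_a)\le I(z;\Sigma_{-a}\mid X_a)\le I(z;\Sigma_{-a})=O(\theta^2B).$$

By Theorem 4.1, $I_2=O(\theta^2T+K\kappa\theta^2B)=O(\theta^2T)$. Applying Lemma 4.4 to the remaining rounds, we obtain
$$I_t=O(\theta^2T\,\Gamma^{t-2})=O\Big(\frac{t\,\Gamma^tB\log^2N}{np}\Big).$$
By Lemma 3.1, the right side must be $\Omega(N)$. Since $t\le2^t$, the theorem follows. ∎

## 6 The Algorithm Based on Path Sums

In this section we prove Theorem 1.2, and we no longer assume (2). We first describe a sequential algorithm and then implement it in $t$ steps. Let $A$ be the adjacency matrix and let $g=p-q$.

### 6.1 A Sequential Algorithm

We use $Q=\lceil30\log N\rceil$ disjoint *chains* of layers. Paths have length $L=2\ell t$, where $\ell=\lceil\log N\rceil$. Put
$$b=\frac{(1+1/L)\,n}{Q(L-1)},\qquad\epsilon=\frac{kp}{g^2b},\qquad\zeta=\frac1{\log^5N},\qquad\rho=\max\Big\{\frac{\epsilon^t}\zeta,\frac{\log^9N}n\Big\}.$$
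We have $L=O(\log^2N)$ and $\epsilon=O(k\log^3N/\Lambda)$. The hypothesis $\Lambda\ge k\log^9N$ therefore gives $\epsilon\le\zeta$ and $\rho\le1$. Also $\rho b=\Omega(\log^6N)$.

> **Algorithm PathSum**
>
> 1. Place each vertex independently in a uniformly random layer $U_{c,j}$, where $c\in[Q]$ and $j\in[L-1]$.
> 2. Call $U_{c,j}$ *thin* if $j$ is an odd multiple of $t$. Keep each vertex of a thin layer with probability $\rho$. The other vertices of that layer now belong to no layer. Abort if the thin layers keep more than $2\rho N$ vertices in total.
> 3. For all distinct $u,v$ and every chain $c$ that contains neither, compute
> $$P_c(u,v)=\sum_{w_1\in U_{c,1},\dots,w_{L-1}\in U_{c,L-1}}\ \prod_{j=1}^L(A_{w_{j-1}w_j}-q),\qquad w_0=u,\ w_L=v.$$
> 4. Let $\mu=g^Lb^{L-1}\rho^\ell$. Put $u$ and $v$ in the same cluster if $P_c(u,v)>\mu/16$ for a majority of these chains.

Set $b_j=\rho b$ for thin layers, $b_j=b$ for the other layers, and $b_0=b_L=1$. Call the layers *balanced* if every $U_{c,j}$ contains between $\frac{L-1}{L+1}b_j$ and $b_j$ vertices of each cluster. This allows a relative deviation of $1/L$ from a mean that is $\Omega(\log^6N)$. By the Chernoff bound, the layers are balanced except with negligible probability. In that case the algorithm does not abort.

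**Lemma 6.1.** *Fix the clusters and balanced layers. The mean of $P_c(u,v)$ is at least $\mu/8$ if $u$ and $v$ share a cluster, and is $0$ otherwise. In both cases its variance is $o(\mu^2)$.*

*Proof.* Write
$$A_{ww'}-q=g\cdot\mathbf 1[w,w'\text{ share a cluster}]+\xi_{ww'}.$$
The variables $\xi_{ww'}$ are independent and centered, with variance at most $p$. So the mean of $P_c(u,v)$ is $g^L$ times the number of paths that stay in one cluster. The claims about the mean follow from $(\frac{L-1}{L+1})^{L-1}\ge e^{-2}>1/8$.

Expand $P_c(u,v)$ in the variables $\xi$. Distinct monomials are orthogonal. Consider those that use $\xi$ at exactly the positions in a nonempty set $H\subseteq[L]$. Such a monomial is specified by the vertices $w_j$ for $j$ in $V(H)=\bigcup_{i\in H}\{i-1,i\}$.

Along a contributing path, the cluster can change only at positions in $H$. Hence at most $k^{|H|}\prod_{j\in V(H)}b_j$ of these monomials have a nonzero coefficient. Each monomial determines the cluster of every $w_j$, so its coefficient is at most $g^{L-|H|}\prod_{j\notin V(H)}b_j$. Their contribution to the variance is therefore at most $\mu^2\omega(H)$, where
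$$\omega(H)=\frac{(kp/g^2)^{|H|}}{\prod_{j\in V(H)}b_j}.$$

The weight $\omega(H)$ is the product of the weights of the maximal intervals of $H$. We claim that every nonempty interval $H$ has $\omega(H)\le\zeta$. Suppose that $V(H)$ contains $i$ thin layers and $f$ of the two ends $0,L$. Then
$$\omega(H)=\epsilon^{|H|}\rho^{-i}b^{f-1}.$$
Recall that $\epsilon\le\zeta$, $\epsilon^t/\rho\le\zeta$ and $\rho b\ge1$.

- Let $f=0$. If $i\le1$, then $\omega(H)\le\epsilon$. Otherwise $|H|\ge2t(i-1)$, so $\omega(H)\le(\epsilon^{2t}/\rho)^{i-1}\le\zeta$.
- Let $f=1$. If $i=0$, then $\omega(H)\le\epsilon$. Otherwise $|H|\ge ti$, so $\omega(H)\le(\epsilon^t/\rho)^i\le\zeta$.
- Let $f=2$. Then $\omega(H)=b(\epsilon^{2t}/\rho)^\ell\le n\zeta^{2\ell}\le\zeta$.

There are at most $L^2$ intervals, and $L^2\zeta=o(1)$. The variance is thus at most $\mu^2((1+\zeta)^{L^2}-1)=o(\mu^2)$. ∎

### 6.2 Implementation in $t$ Steps

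**Lemma 6.2.** *PathSum can be implemented by $t$ separable steps of size $\tilde O(\rho N^2)$.*

*Proof.* Take a vertex of a thin layer $U_{c,j}$ and a direction $\pm$. Let $y^0$ be the indicator vector of that vertex. For $\tau=1,\dots,t$, obtain $y^\tau$ by setting $y^{\tau-1}$ to zero outside $U_{c,j\pm(\tau-1)}$ and multiplying by $A-q\mathbf 1\mathbf 1^\top$. Then $y^t_w$ is the weighted sum of the paths from the chosen vertex through the next $t-1$ layers to $w$.

Cut the paths in $P_c(u,v)$ at all multiples of $t$. Each of the $2\ell$ pieces has one end in a thin layer. So the vectors $y^t$ determine all the values $P_c(u,v)$.

Each step multiplies $A$ by at most $4\rho N$ known vectors. Represent their entries as polynomials in $q$ of degree at most $t$. The coefficients are integers of absolute value at most $(2N)^t$. Coefficientwise, the products form a sum over the edges in a product of cyclic groups. This sum takes $O(\rho N^2t^2\log N)$ bits. ∎

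**Proof of Theorem 1.2.** Fix balanced layers and distinct $u,v$. By Lemma 6.1 and Chebyshev's inequality, each chain votes wrongly with probability at most $1/10$. At least $Q-2$ chains vote. They use disjoint sets of vertex pairs, so their votes are independent.

By Hoeffding's inequality, the majority is wrong with probability at most $\exp(-0.32(Q-2))=O(N^{-9})$. A union bound over $u,v$ proves correctness. The size bound follows from Lemma 6.2, because $\epsilon\le k\log^4N/\Lambda$. ∎

**Proof of Corollary 1.3.** An algorithm that succeeds with probability $1/2$ must be able to output $2^{\Omega(N)}$ partitions for some fixing of its coins. Hence $tB=\Omega(N)$. Together with Theorems 1.1 and 1.2, this gives the first claim.

In the other two claims, $\Lambda=\Theta(kn^{1/(r-1)}\log^{14}N)$ and (2) holds. The second claim is the first one with $t=r-1$ and $t=r-2$.

For the third claim, both $\log(C\Lambda)$ and $\log(\Lambda/(k\log^4N))$ are $\Theta(\frac{\log n}r+\log\log n)$. Theorem 1.2 has size $\tilde O(n)$ for $t=\lceil\log n/\log(\Lambda/(k\log^4N))\rceil$. If $B\le n^{2-\varepsilon}$, Theorem 1.1 gives $t\log(C\Lambda)\ge(\varepsilon-o(1))\log n$. ∎

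## A Some Known Inequalities

**Proof of Lemma 2.2.** Assume $M\ne0$. Let $s_j$ be its singular values, put $\gamma=1/(8\|M\|^2)$, and let $y$ be a standard Gaussian vector. Then
$$\mathbb E_\mu e^{\gamma\|Mz\|^2}=\mathbb E_y\mathbb E_\mu e^{\sqrt{2\gamma}\langle M^\top y,z\rangle}\le\mathbb E_ye^{2\gamma\|M^\top y\|^2}=\prod_j(1-4\gamma s_j^2)^{-1/2}\le e^{4\gamma\|M\|_F^2}.$$
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Now apply $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$ to $f=\gamma\|Mz\|^2$. ∎

**Proof of Lemma 2.3.** Adding a multiple of the identity to $J$ does not change $\mu$. So we may assume that $J=H^2$, with $H$ symmetric and $\|H\|\le1/2$.

For $v\in\mathbb R^D$, give $(z,y)\in\{\pm1\}^D\times\mathbb R^D$ the density proportional to $\exp(-\|y\|^2/2+\langle Hy+v,z\rangle)$. The marginal of $z$ is $\mu_v\propto\mu(z)e^{\langle v,z\rangle}$. Given $y$, the signs are independent with mean $\tanh(Hy+v)$.

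The marginal of $y$ has potential $\|y\|^2/2-\sum_i\log\cosh(Hy+v)_i$, whose Hessian is at least $3/4$ times the identity. By the Brascamp–Lieb variance inequality, $\mathrm{Var}\,f(y)\le\frac43\mathbb E\|\nabla f\|^2$. For a unit vector $u$, the function $\langle u,\tanh(Hy+v)\rangle$ is $\frac12$-Lipschitz in $y$. The law of total variance gives $\mathrm{Var}_{\mu_v}\langle u,z\rangle\le1+\frac13$.

Thus the Hessian of $v\mapsto\log\mathbb E_\mu e^{\langle v,z\rangle}$ has norm at most $4/3$ everywhere. The function vanishes at $0$, and by symmetry so does its gradient. It is therefore at most $\frac23\|v\|^2$. ∎

**Proof of Lemma 2.4.** For disjoint $U,U'$, the rectangle property gives $P_U(\pi)P_{U'}(\pi)=P_\emptyset(\pi)P_{U\cup U'}(\pi)$. Hence $h^2(P_U,P_{U'})=h^2(P_\emptyset,P_{U\cup U'})$.

Define the cost of a partition $U_1,\dots,U_m$ of $[K]$ as $\sum_ih^2(P_\emptyset,P_{U_i})$. Any vectors satisfy
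$$\sum_{1\le i<j\le m}\|v_i-v_j\|^2\le m\sum_{i=1}^m\|v_i-v_0\|^2.$$
Apply this with $v_i=\sqrt{P_{U_i}}$ and $v_0=\sqrt{P_\emptyset}$. For even $m$, merging the parts along a random perfect matching then multiplies the cost by at most $m/(m-1)$ in expectation. Start from singletons and merge until one part remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

**Proof of Lemma 2.5.** Reveal the messages one at a time, in order of rounds. Let $\pi$ be the current prefix and $m$ the next message. We claim that $I(z;X_a\mid\pi,m)\le I(z;X_a\mid\pi)$.

If player $a$ writes $m$, then $m$ is a function of $(X_a,\pi)$, and the claim follows from the chain rule. Otherwise, by the rectangle property, $m$ and $X_a$ are independent given $(z,\pi)$. Then $I(z;X_a\mid\pi)=I(z,m;X_a\mid\pi)\ge I(z;X_a\mid\pi,m)$.

It follows that $I(z;X_a\mid\Pi)\le I(z;X_a)$. Therefore
$$I(z;\Pi\mid X_a)=I(z;\Pi)+I(z;X_a\mid\Pi)-I(z;X_a)\le I(z;\Pi).\qquad∎$$
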